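# Stochastic SQP under heavy-tailed noise: optimal sample exponents for every number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers nonconvex optimization with $m$ expectation equality constraints and non-negativity bounds. Sampled gradients, Jacobians and constraint values have only bounded $p$th central moments, $p\in(1,2)$. Let $q=p/(p-1)$. To find an $\epsilon$-KKT point, the mini-batch SQP method of Han, Wang, Xu and Zhang uses $\mathcal O(\epsilon^{-(q+2)})$ gradients and $\mathcal O(\epsilon^{-(4q-1)})$ Jacobians and values. We reduce the Jacobian count to the optimal $\tilde{\mathcal O}(\epsilon^{-(q+2)})$, and determine the optimal exponent of the value count at these derivative budgets. It equals $q$ if $m\le(2+p)/(2-p)$, and $q+2-p-p^2/(m-1-p)$ otherwise. The three individually optimal exponents are therefore attainable together if and only if $m\le(2+p)/(2-p)$. The method moves the constraint level along a multiscale random walk, and the lower bounds hold for all randomized algorithms. We also improve the bounds for SPIDER-type estimation.

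**Keywords** Expectation constraints, sequential quadratic programming, heavy-tailed noise, sample complexity, lower bounds

## 1 Introduction

The subject of this paper is the nonconvex problem

$$\min_{x\in\mathbb R^n} f(x):=\mathbb E_\xi[\mathbf F(x;\xi)]\quad\text{s.t.}\quad c(x):=\mathbb E_\zeta[\mathbf C(x;\zeta)]=0,\quad x\ge0, \tag{1.1}$$

where $\mathbf F(\cdot;\xi)$ and $\mathbf C(\cdot;\zeta):\mathbb R^n\to\mathbb R^m$ are continuously differentiable. An algorithm evaluates $\nabla\mathbf F$, $\nabla\mathbf C\in\mathbb R^{n\times m}$ and $\mathbf C$. We denote the three evaluation counts by $N_f$, $N_J$ and $N_c$. For some $p\in(1,2)$, the noise satisfies

$$\mathbb E\|\nabla\mathbf F-\nabla f\|^p\le V_f^p,\qquad \mathbb E\|\nabla\mathbf C-\nabla c\|_F^p\le V_J^p,\qquad \mathbb E\|\mathbf C-c\|^p\le V_c^p \tag{1.2}$$

at each point. With $q:=p/(p-1)$, estimating one mean to accuracy $\epsilon$ takes order $\epsilon^{-q}$ samples.

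For bounded noise, Shi and Wang [2] solved (1.1) with $\tilde{\mathcal O}(\epsilon^{-4})$ derivatives and $\tilde{\mathcal O}(\epsilon^{-6})$ values. Recursive estimators lower each exponent by one. Under bounded variance, Curtis et al. [3] obtained $\tilde{\mathcal O}(\epsilon^{-6})$ with a penalty method. Cui et al. [4] obtained $\mathcal O(\epsilon^{-3})$ for equality constraints, assuming mean-squared smoothness and Lipschitz Hessians.

Under heavy-tailed noise, the unconstrained complexity is of order $\epsilon^{-(q+2)}$ [5], or $\epsilon^{-(q+1)}$ under mean $p$th-moment smoothness [6]. For expectation constraints, the interior-point SQP method of Fang et al. [7] has complexity $\mathcal O(\epsilon^{-(2q+4)})$. The closest work is that of Han et al. [1], which treats (1.1)–(1.2) under a feasibility error bound and near-active LICQ. Its Theorems 2 and 3 reach the unconstrained gradient exponents, but need many more Jacobians and values. We improve both theorems.

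### 1.1 Main Challenges

Two obstacles shape the method.

(1) Constraint values can be propagated by integrating sampled Jacobians. With the optimal Jacobian budget, each of $\epsilon^{-2}$ steps adds a centered error of order $\epsilon^2$. The total error $\epsilon^{2-2/p}$ is much larger than $\epsilon$ when $p<2$. Keeping it below $\epsilon$ by periodic evaluations costs $\epsilon^{-(q+2-p)}$ values. To do better, we must work without knowing which level set of $c$ contains the iterate.

(2) Trying many level sets is expensive. Changing the level by $\epsilon$ can undo the merit decrease of $\epsilon^{-1}$ steps. Moreover, the descent performed at a trial level changes the propagation error, so the correct level moves during the search.

### 1.2 Contributions

Define

$$m_p:=\frac{2+p}{2-p},\qquad \gamma:=\begin{cases}0,& m\le m_p,\\[2pt] 2-p-\dfrac{p^2}{m-1-p},& m>m_p,\end{cases}\qquad \gamma':=\frac{[m-1-q(2p-1)]_+}{(2p-1)(m-1+q)}. \tag{1.3}$$

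We propose a level-search SQP method (LS-SQP). Its level changes are centered, so their first-order cost vanishes in expectation. Local retries at several scales follow the moving error. The method returns an $\epsilon$-KKT point with high probability, at the costs in Table 1.

| Estimation | Result | $N_f$ | $N_J$ | $N_c$ |
|---|---|---|---|---|
| Mini-batch | [1, Theorem 2] | $q+2$ | $4q-1$ | $4q-1$ |
| | **Theorem 2** | $q+2$ | $q+2$ | $q+\gamma$ |
| | Lower bound, Theorem 4 | $q+2$ | $q+2$ | $q+\gamma$ |
| SPIDER-type | [1, Theorem 3] | $q+1$ | $3q-1$ | $3q-1$ |
| | **Theorem 3** | $q+1$ | $q+1+\gamma'$ | $q$ |
| | Lower bound, Theorem 4 | $q+1$ | $q+1$ | $q$ |

Table 1: Exponents of $1/\epsilon$, up to logarithms or arbitrarily small losses. The lower bound $q+\gamma$ applies to methods whose two derivative exponents are $q+2$.

For example, if $p=3/2$ and $m\le7$, the mini-batch exponents fall from $(5,11,11)$ to $(5,5,3)$. The recursive ones fall from $(4,8,8)$ to $(4,4,3)$.

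Several components are borrowed. Normalized SQP steps come from [1], the penalty subproblem from [8], and linearized tracking from [9]. Integration of sampled derivatives appears in [10, 11], and stratified quadrature in [12]. Our recursive estimators are tree-based versions [13] of SPIDER [14]. The lower bounds build on the hidden chains and Bernoulli masks of [15, 16]. To our knowledge, the level search, the use of decoy chains, and the resulting dependence on $m$ are new.

### 1.3 Notations, preliminaries and organization

Norms are Euclidean or spectral unless marked otherwise, and $\Pi_+$ is the projection onto the non-negative orthant. We write $f_t=f(x_t)$, and likewise $c_t,\nabla f_t,\nabla c_t$. Constants $C$ may depend on $m$, $p$, the constants below and fixed exponents. They do not depend on $n$, $\epsilon$ or the failure probability $\delta$. The symbol $\tilde{\mathcal O}$ hides powers of $\log(1/(\epsilon\delta))$. Throughout, $\epsilon$ is sufficiently small.

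The following assumptions are imposed on $\{x\ge0\}$, and $x_0\ge0$ is the initial point.

**Assumption 1** *$f(x_0)-f(x)\le\Delta$, $\|\nabla f(x)\|\le M_f$ and $\|c(x_0)\|\le M_c$.*

**Assumption 2** *The maps $\nabla f$, $c$ and $\nabla c$ have Lipschitz constants $L_f$, $L_c$ and $L_J$.*

**Assumption 3** *The three oracles are unbiased and satisfy (1.2).*

**Assumption 4** *For some $\alpha>0$, $\|\Pi_+(x-\nabla c(x)c(x))-x\|\ge\alpha\|c(x)\|$.*

**Assumption 5** *There are $\nu,\varrho>0$ such that, if $\|c(x)\|\le\varrho$, the rows of $\nabla c(x)$ with $x_i>\varrho$ form a matrix whose $m$th singular value is at least $\nu$.*

These are the assumptions of [1], stated for the problem instead of for the iterates of one algorithm. Assumption 5 is the near-active LICQ with the bound multipliers eliminated. Our upper bounds use the assumptions only on the convex hull of the iterates.

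**Definition 1** *A point $x\ge0$ is $\epsilon$-KKT if some $\lambda\in\mathbb R^m$ and $\mu\ge0$ satisfy*
$$\|\nabla f(x)+\nabla c(x)\lambda-\mu\|\le\epsilon,\qquad\|c(x)\|\le\epsilon,\qquad\mu^\top x\le\epsilon.$$

Section 2 describes the method, and Section 3 analyzes it under two conditions on the estimators. Section 4 constructs the estimators and gives the upper and lower bounds. Section 5 concludes.

## 2 Algorithm framework

Let $\kappa\asymp\epsilon$ be such that $\tau:=1/\kappa$ is a power of two, and put $\bar m:=\max\{m,3\}$. The estimator will determine an exponent $\theta>1$. Choose $a,r>0$ with

$$r(\bar m-1-\theta)<a,\qquad a+r(\theta+q)\le1. \tag{2.1}$$

Fix an integer $H\ge1$ with $r[\bar m-1-\theta]_++2\theta r/H<a$. Set $b:=\lceil\kappa^{-r/H}\rceil$ and $R:=b^H\asymp\kappa^{-r}$. Since $r<1/3$, we have $\kappa R^2\to0$ as $\kappa\to0$.

For $0\le i\le H$, let $\ell_i$ be the largest power of two not exceeding $\kappa^{-a}b^{i\theta}$. An *$i$-tick* occurs whenever the step counter $t$ reaches a positive multiple of $\tau\ell_i$.

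Estimates $\tilde\nabla f_t,\tilde\nabla c_t,\tilde c_t$ are formed when $x_t$ is created. Refined estimates $\hat c_t$ are formed at the end of the run. We require the following for a constant $C_0\ge\nu$.

**Condition 1** *$\|\tilde\nabla f_t-\nabla f_t\|+\|\tilde\nabla c_t-\nabla c_t\|\le C_0\kappa$.*

**Condition 2** *The errors $E_t:=\tilde c_t-c_t$ satisfy:*

1. *$\|E_t\|\le C_0\kappa R$;*
2. *$\|E_t-E_s\|\le C_0\kappa b^i$ if $(s,t]$ contains no $i$-tick;*
3. *$\sum_{s<t}\|E_{s+1}-E_s\|\le C_0\kappa^2t$.*

*The refined estimates satisfy $\|\hat c_t-c_t\|\le C_0\kappa$.*

The method maintains a *level* $u\in\mathbb R^m$. With $\rho:=4M_f/\alpha$, it computes

$$d_t:=\arg\min_{d\ge-x_t}\ \tilde\nabla f_t^\top d+\rho\|\tilde c_t-u+\tilde\nabla c_t^\top d\|+\tfrac12\|d\|^2. \tag{2.2}$$

If $\|d_t\|>C_1\kappa$, it takes the *descent step* $x_{t+1}=x_t+\kappa d_t/\|d_t\|$. Otherwise $x_t$ is called a *checkpoint*.

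At a checkpoint, let $A_t$ be $\tilde\nabla c_t$ with the rows for which $x_{t,i}\le\varrho$ set to zero. Draw a fresh uniform $\omega\in\{\pm1\}^m$ and take the *level step*

$$u\leftarrow u+\varsigma\omega,\qquad x_{t+1}=x_t+\varsigma A_t(A_t^\top A_t)^{-1}\omega,\qquad\varsigma:=\frac{\nu\kappa}{2\sqrt m}. \tag{2.3}$$

The run is abandoned instead if $\sigma_{\min}(A_t)<\nu/2$. For $C_1\ge1$ and $\kappa\le\varrho$, both kinds of step have length at most $\kappa$ and preserve $x\ge0$. Each increments $t$. Any other assignment to $u$ is a *reset*, which changes neither $x_t$ nor $t$.

With $c_*\in(0,1)$ supplied by Lemma 8 for $\Lambda=8\sqrt m\,C_0/\nu$, define

$$\pi_i:=\Big(\frac{c_*b^{2-\bar m}}2\Big)^i,\quad N_i:=\Big\lceil\frac{8\ell_i}{\pi_i\ell_{i-1}}\Big\rceil,\quad T:=\Big\lceil\frac{8(\Delta+\rho M_c+1)}{\kappa^2}\Big\rceil,\quad K:=\Big\lceil\frac{4\kappa T}{\ell_H}\Big\rceil.$$

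Then $N_i\ge b^i$, and the choice of $H$ gives

$$\iota:=\max_{1\le i\le H}\frac{N_ib^i}{\ell_{i-1}}\le C\max_{1\le i\le H}\kappa^ab^{2\theta+i(\bar m-1-\theta)}\longrightarrow0\quad(\kappa\to0). \tag{2.4}$$

The constants $C_1$ and $C_2$ are fixed in Lemma 2 and Theorem 1.

---

**Algorithm 1** One run of LS-SQP

- **Walk(0).** Take descent steps until a checkpoint is reached. Record it and take one level step.
- **Trial($i$)**, $1\le i\le H$. Call Walk($i-1$) $b^2$ times.
- **Sweep($i$)**, $1\le i\le H$. Store $u^\circ:=u$. Repeat $N_i$ times: call Trial($i$), then reset $u\leftarrow u^\circ$.
- **Walk($i$)**, $1\le i<H$. Store $u^\circ:=u$ and call Trial($i$). If that call contained an $(i-1)$-tick, store $u':=u$, reset $u\leftarrow u^\circ$, call Sweep($i$), and reset $u\leftarrow u'$.

**Main.** Start with $t=0$ and $u=0$. Draw $k^*$ uniformly from $\{1,\dots,K\}$ and call Sweep($H$) $k^*$ times. Abandon the run if $t>T$. If the last call contained no $H$-tick, compute $\hat c_t$ at its checkpoints, and return one with $\|\hat c_t\|\le C_2\kappa$ if there is one.

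---

The *spine* of a call of Walk($i$) or Trial($i$) consists of its $b^{2i}$ level steps that lie outside the sweeps started within it. The net change of $u$ during the call is the sum over its spine. Given the past at the start of the call, this change has the law of $\varsigma S_{b^{2i}}$. Here $S_j$ denotes a sum of $j$ independent uniform sign vectors.

At any time, $u$ is a sum of partial spines, at most one for each $i$. Hence

$$\|u\|\le C\kappa R^2. \tag{2.5}$$

## 3 Convergence analysis

In this section, Assumptions 1, 2, 4 and 5 hold, and Conditions 1 and 2 hold on every sample path. The estimation errors may depend arbitrarily on the past. We call $u-E_t$ the *offset*. It is the true constraint level at which (2.2) aims.

**Lemma 1** *At every checkpoint there are $\lambda$ and $\mu\ge0$ with*
$$\|\nabla f_t+\nabla c_t\lambda-\mu\|\le C\kappa,\qquad\mu^\top x_t\le C\kappa,\qquad\|c_t\|\le C(\kappa+\|u-E_t\|).$$
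*Moreover, $\sigma_{\min}(A_t)\ge\nu/2$.*

*Proof.* Put $v:=\tilde c_t-u+\tilde\nabla c_t^\top d_t$. The optimality conditions of (2.2) give $\lambda$ and $\mu\ge0$ with
$$\mu=\tilde\nabla f_t+\tilde\nabla c_t\lambda+d_t,\qquad\mu^\top(x_t+d_t)=0,\qquad\|\lambda\|\le\rho,\qquad\|v\|\lambda=\rho v.$$
The first bound follows from Condition 1 and $\|d_t\|\le C_1\kappa$. Also $\|\mu\|\le C$, so $\mu^\top x_t=-\mu^\top d_t\le C\kappa$.

Let $s:=\|v\|/\rho$, so that $s\mu=\tilde\nabla c_tv+s(\tilde\nabla f_t+d_t)$. Whenever $\mu_i>0$, we have $x_{t,i}=-d_{t,i}$. Thus $\|\Pi_+(x_t-s\mu)-x_t\|\le\|d_t\|$. Assumption 4 and nonexpansiveness of $\Pi_+$ yield
$$\alpha\|c_t\|\le\|d_t\|+\|\nabla c_tc_t-s\mu\|\le C\kappa+L_c\|c_t-v\|+(M_f/\rho+C\kappa)\|v\|.$$
The last coefficient is at most $\alpha/2$. Now use $\|v\|\le\|c_t\|+\|c_t-v\|$ and $\|c_t-v\|\le\|u-E_t\|+C\kappa$ to obtain the third bound.

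By (2.5) and Condition 2, $\|c_t\|\le C\kappa R^2\le\varrho$. Assumption 5 and Condition 1 then give $\sigma_{\min}(A_t)\ge\nu/2$. $\square$

The next lemma shows that the search does not increase the order of the iteration count.

**Lemma 2** *Let $C_1$ be a sufficiently large constant. Suppose that all $K$ calls of Sweep($H$) are executed without the cap on $t$, and let $T'$ be the total number of steps. Then $\mathbb E[T']\le T/4$.*

*Proof.* We follow the merit value $\Phi:=f_t+\rho\|\tilde c_t-u\|$. Every step $s=x_{t+1}-x_t$ satisfies
$$f_{t+1}\le f_t+\nabla f_t^\top s+C\kappa^2,\qquad\|\tilde c_{t+1}-\tilde c_t-\tilde\nabla c_t^\top s\|\le C\kappa^2+\|E_{t+1}-E_t\|.$$

Let $\mathcal M(d)$ be the objective of (2.2) without its quadratic term. Strong convexity gives $\mathcal M(d_t)\le\mathcal M(0)-\|d_t\|^2$. By convexity, a descent step therefore has
$$\mathcal M(s)\le\mathcal M(0)-\kappa\|d_t\|\le\mathcal M(0)-C_1\kappa^2.$$
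In a level step, $\tilde\nabla c_t^\top s=\varsigma\omega$ cancels the change in $u$. Thus, apart from an error $C\kappa^2+\rho\|E_{t+1}-E_t\|$, the change in $\Phi$ is at most $-C_1\kappa^2$ for a descent step and $\nabla f_t^\top s$ for a level step.

By Condition 2, these errors sum to at most $C'\kappa^2t$, where $C'$ does not depend on $C_1$. Take $C_1:=C'+1$. At every time,

$$\kappa^2t\le\Delta+\rho\|\tilde c_0\|+Z+C_1\kappa^2n_L+\rho V. \tag{3.1}$$

Here $n_L$ is the number of level steps, $Z$ is the sum of $\nabla f_t^\top s$ over them, and $V$ is the total length of the resets. The recursion bounds the number of level steps and resets deterministically. So (3.1) shows that $T'$ is bounded. Each term of $Z$ is conditionally centered, and hence $\mathbb E[Z]=0$ at termination.

Charge each level step to the innermost sweep containing it. Charge each reset to the sweep that performs it, or to the sweep it brackets in Walk($i$). Given the past at the start of a call of Sweep($i$), its expected contribution to $C_1\kappa^2n_L+\rho V$ is at most
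$$C(\kappa^2N_ib^{2i}+\kappa N_ib^i+\kappa b^{2i})\le C\kappa N_ib^i\le C\iota\kappa\ell_{i-1}.$$
The three terms account for the spines, the resets after the trials, and the two bracketing resets. For the second term we used $\mathbb E\|S_{b^{2i}}\|\le\sqrt m\,b^i$.

For $i<H$, different calls of Sweep($i$) are triggered by different $(i-1)$-ticks. There are thus at most $\kappa T'/\ell_{i-1}$ of them. For $i=H$ there are $K$ calls, and $K\kappa\ell_H\le C$ by (2.1). Taking expectations in (3.1) gives
$$\kappa^2\mathbb E[T']\le\Delta+\rho M_c+C\kappa R+C\iota\big(1+\kappa^2\mathbb E[T']\big).$$
The claim follows from (2.4). $\square$

A *hit* is a checkpoint whose offset has norm at most $3C_0\kappa$. Put $D_i:=C_0\kappa b^i$.

**Lemma 3** *The following bounds hold conditionally on the past at the start of the call.*

- *(W$_i$) If Walk($i$) starts with $\|u-E_t\|\le2D_i$, it contains a hit or an $i$-tick with probability at least $\pi_i$.*
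- *(T$_i$) If Trial($i$) starts with $\|u-E_t\|\le4D_i$, it contains a hit or an $(i-1)$-tick with probability at least $2\pi_i$.*
- *(S$_i$) If Sweep($i$) starts with $\|u-E_t\|\le3D_i$, it contains a hit or an $i$-tick with probability at least $3/4$.*

*Proof.* In the absence of a $0$-tick, the offset moves by at most $D_0$ before the checkpoint of Walk(0). This proves (W$_0$). We continue by induction.

*(W$_{i-1}$) implies (T$_i$).* Let $Y$ be the initial offset and $j:=b^{2(i-1)}$. The level changes in successive calls of Walk($i-1$) are independent copies of $\varsigma S_j$. By Lemma 8, with probability at least $c_*b^{2-\bar m}$ some $k<b^2$ satisfies
$$\|Y+\varsigma S_{kj}\|\le\sqrt m\,\varsigma b^{i-1}\le D_{i-1}.$$
Stop at the first such $k$. Either the trial already contains an $(i-1)$-tick, or Condition 2 bounds the current offset by $2D_{i-1}$. In the second case (W$_{i-1}$) applies to the next call. The resulting probability is at least $c_*b^{2-\bar m}\pi_{i-1}=2\pi_i$.

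*(T$_i$) implies (S$_i$).* Mark a trial of the sweep if it contains a hit or an $(i-1)$-tick, or if an $i$-tick occurred earlier in the sweep. Until the first $i$-tick, every trial starts with offset at most $4D_i$. Each trial is therefore marked with conditional probability at least $2\pi_i$.

The number of marks dominates a binomial variable of mean $2\pi_iN_i\ge16\ell_i/\ell_{i-1}$. By Chebyshev's inequality, it is at least $\ell_i/\ell_{i-1}$ with probability at least $3/4$. A sweep with no hit and no $i$-tick has fewer marks than this, since it contains fewer than $\ell_i/\ell_{i-1}$ ticks of index $i-1$.

*(T$_i$) and (S$_i$) imply (W$_i$).* With probability at least $2\pi_i$, the first trial contains a hit or an $(i-1)$-tick. Suppose this happens, but the trial contains neither a hit nor an $i$-tick. Then Sweep($i$) is called with offset at most $3D_i$, and (S$_i$) applies. The resulting probability is at least $\frac34\cdot2\pi_i\ge\pi_i$. $\square$

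**Theorem 1** *For a sufficiently large constant $C_2$, Algorithm 1 returns a point with probability at least $1/4$. Every returned point is $C\kappa$-KKT.*

*Proof.* By Lemma 1, a hit has $\|c_t\|\le C\kappa$. Choose $C_2$ so that every hit passes the final test. Any checkpoint that passes has $\|c_t\|\le(C_0+C_2)\kappa$, so it is $C\kappa$-KKT by Lemma 1.

Extend the run as in Lemma 2. It can fail only on one of three events, each of probability at most $1/4$.

- $T'>T$. Apply Lemma 2 and Markov's inequality.
- $T'\le T$ and sweep $k^*$ contains an $H$-tick. At most $\kappa T/\ell_H\le K/4$ sweeps contain one, and $k^*$ is independent of the extended run.
- Sweep $k^*$ contains neither a hit nor an $H$-tick. It starts with $u=0$ and $\|E_t\|\le D_H$, so (S$_H$) applies. $\square$

## 4 Sample Complexity Analysis

Every estimate below is computed from fresh samples by the robust mean of Lemma 7. We organize the estimates as follows.

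Let $\Psi$ be a map, let $y_0,y_1,\dots$ be points, and let $\ell$ be a power of two. Write $w(k)$ for the largest power of two dividing $k$. The *dyadic estimator* with parameters $(\ell,e,\theta)$ has two rules.

- If $\ell\mid k$, then $\tilde\Psi_k$ estimates $\Psi(y_k)$ with tolerance $e$.
- Otherwise, with $w=w(k)$, $\tilde\Psi_k$ is $\tilde\Psi_{k-w}$ plus an estimate of $\Psi(y_k)-\Psi(y_{k-w})$ with tolerance $e(w/\ell)^{1/\theta}$.

**Lemma 4** *Suppose that all tolerances are met, and let $\mathcal E_k:=\tilde\Psi_k-\Psi(y_k)$. Then $\|\mathcal E_k\|\le Ce$. If $\ell'\le\ell$ is a power of two with no multiple in $(k,k']$, then $\|\mathcal E_{k'}-\mathcal E_k\|\le Ce(\ell'/\ell)^{1/\theta}$. Finally, $\|\mathcal E_k-\mathcal E_{k-1}\|\le Ce(w(k)/\ell)^{1/\theta}$.*

*Proof.* The recursions from $k$ and $k'$ reach the same multiple of $\ell'$. Each uses distinct powers of two below $\ell'$, so summing the geometric tolerances gives the second bound. Unrolling to a multiple of $\ell$ gives the first. For the third, take $\ell'=2w(k)$ if $w(k)<\ell$, and use the first bound otherwise. $\square$

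**Proposition 1** *Suppose that Assumptions 1–5 and (2.1) hold, together with the following.*

*(a) Robust means, when they meet their tolerances, provide Condition 1 at an average cost of $\tilde{\mathcal O}(B)$ derivative samples per step.*

*(b) If $x,x'\ge0$, $\|x'-x\|\le w$ and $w\ge1$, then $\lceil w^{1+q/\theta}\rceil$ Jacobian samples give an unbiased estimator of $c(x')-c(x)$ whose $p$th central moment is at most $C$.*

*Then repeated runs of Algorithm 1 return an $\epsilon$-KKT point with probability at least $1-\delta$, using*
$$N_f=\tilde{\mathcal O}(B\epsilon^{-2}),\qquad N_J=\tilde{\mathcal O}\big(B\epsilon^{-2}+\epsilon^{-(q+1+aq/\theta)}\big),\qquad N_c=\tilde{\mathcal O}\big(\epsilon^{-(q+1-a-r(\theta+q))}\big).$$

*Proof.* Call each block of $\tau$ steps an epoch. Define $\tilde c_{k\tau}$ by the dyadic estimator for $c$ at $y_k=x_{k\tau}$, with parameters $(\ell_H,\kappa R,\theta)$. Inside an epoch, put
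$$\tilde c_{t+1}=\tilde c_t+\tilde\nabla c_t^\top(x_{t+1}-x_t).$$
To obtain $\hat c_t$, repeat this construction with $e=\kappa$ on the stored iterates since the last $H$-tick, or since $t=0$ if there was none.

*Accuracy.* Suppose that all tolerances are met. Inside an epoch the error changes by at most $C\kappa^2$ per step, and hence by $C\kappa$ in total. Since $R(\ell_i/\ell_H)^{1/\theta}\le Cb^i$, Lemma 4 gives parts 1 and 2 of Condition 2 and the bound on $\hat c_t$. The error jumps by at most $C\kappa\,w(k)^{1/\theta}$ at time $k\tau$. Because $\theta>1$, we have $\sum_{k\le\kappa t}w(k)^{1/\theta}\le C\kappa t$, which gives part 3. These bounds use only that steps have length at most $\kappa$. So $C_0$ can be fixed before $c_*$, $C_1$ and $C_2$.

*Probability.* Consider the modified process in which any estimate that misses its tolerance is replaced by the exact mean. Both conditions then hold surely, and each sign vector remains independent of the past. By Theorem 1, $\lceil\log_{4/3}(2/\delta)\rceil$ runs succeed with probability at least $1-\delta/2$, provided $\kappa$ is a small enough multiple of $\epsilon$. Each run makes polynomially many estimates. A logarithmic sampling factor therefore makes the actual and modified processes agree with probability at least $1-\delta/2$.

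*Cost.* We have $\|y_k-y_{k-w}\|\le w$. By (b) and Lemma 7, a difference over $w$ epochs costs
$$\tilde{\mathcal O}\big(w^{1+q/\theta}e^{-q}(\ell_H/w)^{q/\theta}\big)=\tilde{\mathcal O}\big(w\,e^{-q}\ell_H^{q/\theta}\big)$$
Jacobians, and it is needed at most once per $w$ epochs. For $e=\kappa R$ and $\mathcal O(1/\kappa)$ epochs, the total is $\tilde{\mathcal O}(\kappa^{-(q+1+aq/\theta)})$.

The refinement covers at most $\ell_H$ epochs and costs $\tilde{\mathcal O}(\kappa^{-q}\ell_H^{1+q/\theta})$ Jacobians. This is no larger, because (2.1) gives $(a+r\theta)(1+q/\theta)\le1+aq/\theta$. Finally, the number of values is $\tilde{\mathcal O}\big((\kappa\ell_H)^{-1}(\kappa R)^{-q}+\kappa^{-q}\big)$, which is the stated bound. $\square$

### 4.1 Complexity bounds with mini-batch estimation

For nodes $U_j\in[0,1]$ and samples $\zeta_j$, define

$$Q:=\frac1L\sum_{j=1}^L\nabla\mathbf C\big(x+U_j(x'-x);\zeta_j\big)^\top(x'-x),\qquad L:=\lceil w^{1+q/\theta}\rceil. \tag{4.1}$$

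**Lemma 5** *Under Assumptions 2 and 3, requirements (a) and (b) hold with $B=\kappa^{-q}$ and $\theta=p$.*

*Proof.* For (a), estimate both derivatives with tolerance $\kappa$ at every iterate. For (b), take all $U_j$ and $\zeta_j$ independent, with $U_j$ uniform on $[0,1]$. Each summand of (4.1) has mean $c(x')-c(x)$ and $p$th central moment at most $Cw^p$. Since $L\ge w^q$, (A.1) gives $\mathbb E\|Q-\mathbb EQ\|^p\le Cw^pL^{1-p}\le C$. $\square$

**Theorem 2** *Suppose that Assumptions 1–5 hold, and fix $\eta>0$. LS-SQP with mini-batch estimation returns an $\epsilon$-KKT point with probability at least $1-\delta$, using*
$$N_f,\ N_J=\tilde{\mathcal O}(\epsilon^{-(q+2)}),\qquad N_c=\begin{cases}\tilde{\mathcal O}(\epsilon^{-q}),&m<m_p,\\ \tilde{\mathcal O}(\epsilon^{-(q+\gamma+\eta)}),&m\ge m_p.\end{cases}$$

*Proof.* Apply Proposition 1 with $\theta=p$ and $a=p-1$. Then $aq/\theta=1$, which gives the derivative counts. Since $p+q=pq$, the value exponent is $q+2-p-pqr$, and (2.1) becomes
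$$r<\frac{p-1}{\bar m-1-p},\qquad r\le\frac{2-p}{pq}.$$
The second bound is smaller than the first exactly when $\bar m<1+p+p^2/(2-p)=m_p$. As $m_p>3$, this is equivalent to $m<m_p$. In that case take $r=(2-p)/(pq)$. Otherwise take $r$ sufficiently close to the first bound, and use $pq(p-1)=p^2$. $\square$

**Discussion 1** For $m<m_p$, the whole method uses no more constraint values than one $\epsilon$-accurate evaluation of $c$, up to logarithms. This covers $m\le3$ for every $p$. For every $m$, the value exponent is strictly below the exponent $q+2-p$ of periodic re-evaluation. The limiting exponents as $p\uparrow2$ are $(4,4,2)$. The conclusion of [1] asks whether its limiting constraint exponents can be lowered from $7$ to $6$.

With $\delta=\epsilon$, our KKT inequalities hold pointwise on an event of probability at least $1-\epsilon$. In [1] they hold in conditional expectation on such an event. Our gradient count carries logarithmic factors that are absent in [1].

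### 4.2 Complexity bounds with SPIDER-type recursive estimation

We now add the derivative part of [1, Assumption 6].

**Assumption 6** *$\mathbb E\|\nabla\mathbf F(x;\xi)-\nabla\mathbf F(x';\xi)\|^p\le L_f^p\|x-x'\|^p$ and $\mathbb E\|\nabla\mathbf C(x;\zeta)-\nabla\mathbf C(x';\zeta)\|_F^p\le L_J^p\|x-x'\|^p$.*

**Lemma 6** *Under Assumptions 2, 3 and 6, requirements (a) and (b) hold with $B=\kappa^{1-q}$ and $\theta=q(2p-1)$.*

*Proof.* For (a), apply the dyadic estimator with parameters $(\tau,\kappa,p)$ to $\nabla f$ and $\nabla c$ along the iterates. Use the same sample at both ends of each difference. A difference over $w$ steps has $L^p$ norm at most $Cw\kappa$ and tolerance $\kappa(w\kappa)^{1/p}$. It therefore costs $\tilde{\mathcal O}(w\kappa^{1-q})$ samples. Direct estimates cost $\tilde{\mathcal O}(\kappa^{-q})$ once per epoch. Lemma 4 gives Condition 1.

For (b), use a single sample $\zeta$ in (4.1), with independent $U_j$ uniform on $[(j-1)/L,j/L]$. Then
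$$Z:=\mathbb E[Q\mid\zeta]=\mathbf C(x';\zeta)-\mathbf C(x;\zeta).$$
Thus $Q$ is unbiased, and $\mathbb E\|Z-\mathbb EZ\|^p\le(2V_c)^p$.

Given $\zeta$, the summands of (4.1) are independent. Compare each with a copy at an independent node in the same subinterval. Jensen's inequality and Assumption 6 bound the $L^p$ norm of its conditionally centered version by $L_Jw^2/L$. Applying (A.1) given $\zeta$, and then averaging over $\zeta$, yields
$$\mathbb E\|Q-Z\|^p\le2L_J^pw^{2p}L^{1-2p}\le2L_J^p,$$
because $1+q/\theta=2p/(2p-1)$. $\square$

**Theorem 3** *Suppose that Assumptions 1–6 hold, and fix $\eta>0$. LS-SQP with recursive estimation returns an $\epsilon$-KKT point with probability at least $1-\delta$, using*
$$N_f=\tilde{\mathcal O}(\epsilon^{-(q+1)}),\qquad N_J=\tilde{\mathcal O}(\epsilon^{-(q+1+\gamma'+\eta)}),\qquad N_c=\tilde{\mathcal O}(\epsilon^{-q}).$$

*Proof.* Take $\theta=q(2p-1)$ and $r=(1-a)/(\theta+q)$. Since $\theta>2$, (2.1) holds whenever
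$$\frac{[m-1-\theta]_+}{m-1+q}<a<1.$$
Choose $a$ close to the lower endpoint and apply Proposition 1, noting that $q/\theta=1/(2p-1)$. $\square$

**Discussion 2** We have $q(2p-1)\ge3+2\sqrt2$, so $\gamma'=0$ for all $p$ when $m\le6$. For every $m$ we have $\gamma'<1$, so both constraint exponents of [1, Theorem 3] improve. The proofs of Theorems 2 and 3 also apply without bound constraints, with $\mu=0$ and $A_t=\tilde\nabla c_t$.

### 4.3 Lower complexity bounds

As in the estimators of [1], the three oracles draw from mutually independent i.i.d. streams. A query specifies an oracle, a point and an index in that oracle's stream. A sample may thus be reused at any number of points, and every query is counted. The algorithm may be randomized and adaptive, and it sees only the answers.

An algorithm *solves* a class with budgets $(N_f,N_J,N_c)$ if, within those budgets, it returns an $\epsilon$-KKT point with probability at least $2/3$ on every instance, in every dimension $n$. By Markov's inequality, lower bounds for this notion also apply to guarantees in expectation.

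**Theorem 4** *Fix $m$ and $p$. The constants in the assumptions can be chosen, depending only on $m$ and $p$, so that the following hold for all sufficiently small $\epsilon$.*

*(i) Solving the class given by Assumptions 1–5 requires $N_f,N_J=\Omega(\epsilon^{-(q+2)})$ and $N_c=\Omega(\epsilon^{-q})$. With Assumption 6 added, it requires $N_f,N_J=\Omega(\epsilon^{-(q+1)})$ and $N_c=\Omega(\epsilon^{-q})$.*

*(ii) Let $m>m_p$ and $\eta>0$. There is $\eta'>0$, independent of $\epsilon$, such that solving the class given by Assumptions 1–5 with $N_f,N_J\le\epsilon^{-(q+2+\eta')}$ requires $N_c\ge\epsilon^{-(q+\gamma-\eta)}$.*

The proof is in Appendix B. In part (ii), each stage of the hard instance hides the correct level among $R^m$ candidates. Testing a candidate with gradients requires traversing a chain of order $1/(R\epsilon)$ links. The total, $R^{m-1}/\epsilon$, matches the cost of the random-walk search in Section 3 up to an arbitrarily small power.

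## 5 Conclusion

We determined the optimal constraint-value exponent for (1.1) at the optimal derivative budgets, for every $m$ and every $p\in(1,2)$. It is $q+\gamma$, and it equals the exponent of a single mean estimate exactly when $m\le(2+p)/(2-p)$. Under mean $p$th-moment smoothness, all three of our exponents are optimal when $m\le1+q(2p-1)$. For larger $m$, we have not shown that $\gamma'$ is necessary. The method uses the problem constants, and we have not optimized how its constant factors depend on $m$.

## A Technical Lemmas

For independent centered vectors in a Euclidean space,

$$\mathbb E\Big\|\sum_jX_j\Big\|^p\le2\sum_j\mathbb E\|X_j\|^p. \tag{A.1}$$

This follows by induction from $\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}x^\top y+2^{2-p}\|y\|^p$ [17]; see also [1, Lemma 13]. The next lemma is the standard median-of-means device [18].

**Lemma 7** *If $\mathbb E\|X-\mathbb EX\|^p\le V^p$, then $\mathcal O((1+(V/e)^q)\log(2/\delta'))$ independent copies of $X$ suffice to estimate $\mathbb EX$ within $e$ with probability at least $1-\delta'$.*

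*Proof.* By (A.1) and Markov's inequality, a mean of $\mathcal O(1+(V/e)^q)$ copies has error at most $e/3$ with probability at least $3/4$. Form $\mathcal O(\log(2/\delta'))$ such means. By Hoeffding's inequality, with probability at least $1-\delta'$ more than half are this accurate. On that event, some mean lies within $2e/3$ of more than half of the means. Any such mean has error at most $e$. $\square$

**Lemma 8** *For each $\Lambda>0$ there is $c_*\in(0,1)$ such that, for all large integers $b$, all integers $j\ge1$ and all $y\in\mathbb R^m$ with $\|y\|_\infty\le\Lambda b\sqrt j$,*
$$\mathbb P\big(\exists k<b^2:\ \|y+S_{kj}\|_\infty\le\sqrt j\big)\ge c_*b^{2-\bar m}.$$

*Proof.* We use the classical second-moment argument. By appending coordinates, assume $m=\bar m\ge3$. Let $X$ count the $k\in[b^2/2,b^2)$ for which the event occurs.

By Stirling's formula, a sum of $N$ signs has all atoms of size $\mathcal O(N^{-1/2})$. For large $N$, its atoms within $\mathcal O(\sqrt N)$ of zero have size $\Omega(N^{-1/2})$. Hence each event has probability $\Omega(b^{-m})$, and $\mathbb EX=\Omega(b^{2-m})$. Given the event at $k$, the event at $k+l$ has probability $\mathcal O(l^{-m/2})$, which is summable in $l$. Thus $\mathbb EX^2\le C\,\mathbb EX$. Finally, $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. $\square$

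**Lemma 9** *Let $u$ be uniform on the sphere of radius $8$ in $\mathbb R^D$. A procedure with independent randomness chooses $v_1,\dots,v_N$, $N<D$, and learns $u^\top v_i$ after each choice. Then $\mathbb P(\min_i\|v_i-u\|\le6)\le3N/(D-N)$.*

*Proof.* Orthonormalize the choices to $e_1,\dots,e_N$, adding a new direction whenever a choice lies in the previous span, and reveal each $u^\top e_i$. Given the past, the component of $u$ orthogonal to $e_1,\dots,e_{i-1}$ is rotation invariant. So $\mathbb E(u^\top e_i)^2\le64/(D-N)$. If some $\|v_i-u\|\le6$, then $\sum_i(u^\top e_i)^2\ge28$. Markov's inequality completes the proof. $\square$

## B Proofs for Section 4.3

Notation in this appendix is local. Put $\sigma:=8\epsilon$, $\pi_0:=\sigma^q$ and $h(v):=\sqrt{1+\|v\|^2}$. Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$.

### B.1 Common ingredients

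**Form of the instances.** Each instance has variables $(x,y)$ with $y\in\mathbb R^m$, starts at the origin, and has $\mathbf C=y-\Gamma(x;\zeta)$ with $\mathbb E\Gamma\ge0$. To obtain the form (1.1), substitute $x=x^+-x^-$ and $y=\hat y-2\cdot\mathbf 1$, where $x^\pm,\hat y\ge0$.

Since $\hat y-c\ge2\cdot\mathbf 1$, Assumptions 4 and 5 hold with $\alpha=\nu=1$ and $\varrho=1/2$. At an $\epsilon$-KKT point we have $\hat y\ge\mathbf 1$, so the multipliers of the bounds on $\hat y$ have norm at most $\epsilon$. Also $(g-\mu^+)^2+(g+\mu^-)^2\ge g^2$ for real $g$ and $\mu^\pm\ge0$. Every $\epsilon$-KKT point therefore satisfies

$$\|\nabla_xf+\nabla_xc\,\lambda\|\le\sigma/8,\qquad\|\nabla_yf+\lambda\|\le\sigma/4,\qquad\|c\|\le\sigma/8. \tag{B.1}$$

**Links.** A *link* $j$ consists of a block $x_j\in\mathbb R^D$, a scale $s$, and a hidden vector $u_j$. Hidden vectors are independent and uniform on the sphere of radius $8$. Define
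$$v_j:=x_j/s,\quad r_j:=\|v_j-u_j\|,\quad a_j:=\chi(r_j-1),\quad b_j:=8+h(v_j)-h(v_j-u_j)\in[0,16].$$
Let $\partial_j$ denote differentiation in $v_j$ along $(v_j-u_j)/r_j$. For $r_j\ge1$ and a fixed $g\in[0,1]$,

$$\partial_ja_j\le0,\qquad\partial_j\big(h(v_j)-gb_j\big)\ge-(1-g)+g/\sqrt2. \tag{B.2}$$

For a set $S$ of links of scale $s$ on distinct blocks, put $\Theta_S:=\chi\big(\sum_{j\in S}\chi(r_j-3)^2\big)$. It equals $1$ if all $r_j\ge4$, and $0$ if some $r_j\le3$.

The gradients of $h(v_j),a_j,b_j,\Theta_S$ are $\mathcal O(1/s)$, and their Hessians are $\mathcal O(1/s^2)$, uniformly in $D$ and $|S|$. For $\Theta_S$, note that the inner sum has a block diagonal Hessian, and is at most $1$ wherever a derivative of the outer $\chi$ is nonzero.

**Chains.** A *chain* consists of links $1,\dots,d$ of scale $s$ on distinct blocks. With $a_0:=1$ and independent $\xi_j\sim\mathrm{Bernoulli}(\pi_0)$, set
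$$G(x;\xi):=\sum_{j=1}^da_{j-1}b_j\Big[1+\Big(\frac{\xi_j}{\pi_0}-1\Big)\Theta_{\{j,\dots,d\}}\Big].$$
Its mean $\bar G$ lies in $[0,16d]$. Each block occurs in at most two terms of $\bar G$, so the gradient of $\bar G$ is $\mathcal O(\sqrt d/s)$ and its Hessian is $\mathcal O(1/s^2)$.

The $j$th noise term vanishes near a point unless $r_i\ge3$ for all $i\ge j$ and, when $j>1$, $r_{j-1}\le2$. So at most one noise term is locally nonzero. Its random factor has $L^p$ norm $\mathcal O(1/\sigma)$.

By (B.2) and induction on $j$, for any constant $\beta\ge0$,

$$\Big\|\nabla_v\Big(\sum_jh(v_j)-\bar G-\beta a_d\Big)\Big\|<\frac1{\sqrt2}\quad\Longrightarrow\quad r_j<1\ \text{ for all }j. \tag{B.3}$$

**The ideal run.** During a run, each link is *open* or *closed*. The *ideal oracle* evaluates every cutoff function of a closed $r_j$ as if $r_j>6$, and leaves $b_j$ unchanged.

The links of a chain are initially closed and open in order. If $j$ is the first closed link, the ideal $G$ involves closed vectors only through $a_{j-1}b_j\xi_j/\pi_0$. A derivative query to the chain opens $j$ if its sample has $\xi_j=1$. This bit is either fresh or already known to be zero. Hence

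$$\text{each derivative query opens a chain link with conditional probability at most }\pi_0. \tag{B.4}$$

In all runs below, the answers given before $j$ opens depend on $u_j$ at most through the products $u_j^\top v_j$. Take $D$ large in terms of the budgets and the number of links, and regard the output as a final query. By Lemma 9 and a union bound, with probability at least $0.99$ every query has $r_j>6$ for all links closed at that time. On this event the ideal and actual runs agree.

### B.2 Proof of Theorem 4(i)

Take $s=\sigma$ for the first class and $s=1$ for the second. Use one chain with $d=\lceil1/(\sigma s)\rceil$, and put
$$\mathbf H:=\sigma s\Big(16d+\sum_jh(v_j)-G\Big).$$
Its mean is non-negative, is $\mathcal O(1)$ at the origin, and has gradient and Hessian of norm $\mathcal O(1)$. The noise in its value, gradient and Hessian has $L^p$ norm $\mathcal O(s)$, $\mathcal O(1)$ and $\mathcal O(1/s)$, respectively. For $s=1$, integration along segments gives Assumption 6.

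For the gradient bound, take $\mathbf F=\mathbf H$ and $\Gamma=0$. For the Jacobian bound, take $\mathbf F=y_1$ and $\Gamma=\mathbf He_1$. In the latter instance $f\ge-2$ on the orthant, and (B.1) forces $|\lambda_1|\ge1/2$. We answer its value queries truthfully and open no link for them, since $\mathbf H$ depends on $u_j$ only through $u_j^\top v_j$.

In both instances, (B.1) and (B.3) show that an $\epsilon$-KKT point has $r_d<1$. By (B.4), $N$ queries to the relevant derivative oracle open all links with probability at most $\pi_0N/d$. Averaging over the hidden vectors gives $2/3\le0.01+\pi_0N/d$. Thus $N\ge d/(2\pi_0)$, as claimed.

For the value bound, take $f=0$ and compare $\Gamma=0$ with $\Gamma=\sigma e_1\zeta/\pi_0$, where $\zeta\sim\mathrm{Bernoulli}(\pi_0)$. No point is $\epsilon$-feasible for both instances. The two runs can be coupled to agree with probability at least $1-\pi_0N_c$. Hence $4/3\le1+\pi_0N_c$. $\square$

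### B.3 Proof of Theorem 4(ii)

**Parameters.** Choose $r$ slightly above $(p-1)/(m-1-p)$, and then choose $\mu$ with
$$p-1+pr<\mu<(m-1)r.$$
As $r$ decreases to its lower limit, $1-\mu-qr\to\gamma$. We may therefore assume $1-\mu-qr>\max\{0,\gamma-\eta\}$. In particular, $r<\mu<1$. Fix
$$0<\eta'<\min\{(m-1)r-\mu,\ (q-1)\mu-qr-1\}.$$

Let $R:=\lceil\epsilon^{-r}\rceil$, and choose an integer $I$ with $M:=2^I\sigma\asymp\epsilon^{-\mu}$. For a large constant $C_3$ and a small constant $c_3>0$, put
$$K:=\lceil1/(\sigma M)\rceil,\quad\Lambda:=C_3R\sigma,\quad d:=\lfloor c_3/\Lambda\rfloor,\quad W:=2M^q,\quad\pi:=(R\sigma)^q.$$
Draw independent uniform *keys* $w_1,\dots,w_K$ from $\mathcal W:=5\sigma\{1,\dots,R\}^m$.

**The instance.** The variable $x$ has three parts.

- A vector $z\in\mathbb R^m$. For $w\in\mathcal W$, let $\phi_w(z):=\chi(\|\Lambda\nabla h(z)-w\|/\sigma-1)$.
- Blocks $x_1,\dots,x_d$. Each pair $(k,w)$ with $k\le K$ has its own chain $G_{k,w}$ of scale $\sigma$ on these shared blocks, with its own hidden vectors and bits. The chains with $w\ne w_k$ are decoys.
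- *Ladders* $k=1,\dots,K+1$. Ladder $k$ has links $(k,i)$, $0\le i\le I$, of scales $s_i=2^i\sigma$, each on a separate block.

Let $\vartheta$ have a fixed smooth density supported in $[1,2]$. For $k\le K$, define
$$B_k(x;\vartheta):=\chi\big(W(r_{k,I}-\vartheta)\big)\,\Theta_{\{(l,I):\,k<l\le K\}},\qquad\beta_k:=\mathbb E_\vartheta B_k.$$
With independent copies $\vartheta_k$ and independent $\zeta_k\sim\mathrm{Bernoulli}(\pi)$, set
$$\Gamma:=\sum_{k=1}^K\frac{\zeta_k}{\pi}B_k(x;\vartheta_k)\,w_k.$$

Let $\psi$ be smooth and nondecreasing, constant on $[0,1/2]$, zero on $[5,\infty)$, and with $\psi'=2$ on $[1,4]$. The ideal oracle treats it as a cutoff function. Define the gates
$$g_{1,0}:=1,\qquad g_{k+1,0}:=\beta_k\,\phi_{w_k}\,a_{k,w_k,d},\qquad g_{k,i}:=a_{k,i-1}\quad(i\ge1).$$
The objective is
$$\begin{aligned}\mathbf F:={}&\Lambda h(z)-\chi(\|y\|-1)\chi(\|z\|-1)\,y^\top z+\sigma^2\sum_{j=1}^dh(x_j/\sigma)-\sigma^2\sum_{k,w}\beta_k\phi_wG_{k,w}\\&+\sigma\sum_{k,i}s_i\big[h(v_{k,i})+\psi(r_{k,i})-g_{k,i}b_{k,i}\big].\end{aligned}$$

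**Verification of the assumptions.** The function $B_k$ vanishes near a point unless $r_{k,I}\le5/2$ and $r_{l,I}\ge3$ for $k<l\le K$. Thus at most one index $k$ is locally active. Since $\mathcal W$ is $5\sigma$-separated, at most one $\phi_w$ is locally active.

Moving derivatives onto the density of $\vartheta$ shows that the first two derivatives of $\beta_k$ are $\mathcal O(1/M)$ and $\mathcal O(1/M^2)$. Those of $\phi_w$ are $\mathcal O(R)$ and $\mathcal O(R^2)$. The value, gradient and Hessian of $\sigma^2\bar G_{k,w}$ are $\mathcal O(\sigma/R)$, $\mathcal O(\sqrt{\sigma/R})$ and $\mathcal O(1)$. As $R\sigma\le1$, the active product $\sigma^2\beta_k\phi_w\bar G_{k,w}$ has bounded gradient and Hessian.

Each ladder term has gradient $\mathcal O(\sigma)$ and Hessian $\mathcal O(1)$. Apart from the one locally active gate $g_{k+1,0}$, each block occurs in at most two ladder terms. There are $\mathcal O(\sigma^{-2})$ blocks, and $\sigma\sum_{k,i}s_i=\mathcal O(1)$. This gives Assumptions 1 and 2.

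The gradient noise consists of one term, of size $\mathcal O(\sigma)|\xi_j/\pi_0-1|$, so its $L^p$ norm is bounded. The $L^p$ norm of $\zeta_kw_k/\pi$ is $\mathcal O(R\sigma\pi^{-1/q})=\mathcal O(1)$. Finally,
$$\|\nabla B_k\|\le\frac CM\big(1+W\,\mathbb I\{|r_{k,I}-\vartheta_k|\le1/W\}\big),$$
which has $L^p$ norm $\mathcal O(W^{1/q}/M)=\mathcal O(1)$. This gives Assumption 3.

**Every $\epsilon$-KKT point has $r_{K+1,0}<1$.** Suppose that (B.1) holds. Then $\|\lambda\|=\mathcal O(1)$ and $\|y\|\le6\sqrt m\,R\sigma$.

*Ladders.* In a ladder block, the terms of the Lagrangian gradient that contain some $\nabla\beta_k$ have norm $\mathcal O(R\sigma/M)=o(\sigma)$. If $r_{k,i}\ge1$, then by (B.2) the other terms have radial component at least
$$\sigma\big[\psi'(r_{k,i})-(1-g_{k,i})+g_{k,i}/\sqrt2\big].$$
Consequently no ladder link has $r_{k,i}\in[1,4]$, and $g_{k,i}=1$ forces $r_{k,i}<1$. In particular, $r_{1,I}<1$. Let $k\le K$ be the largest index with $r_{k,I}<1$. Then $\beta_k=1$, and so $\|y-w_k\|\le\sigma/8$.

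*The variable $z$.* The terms containing some $\nabla\phi_w$ contribute at most $16\sigma(d+1)\Lambda\|\chi'\|_\infty$ to $\nabla_zf$. This is at most $\sigma/8$ when $c_3$ is small. If $\|z\|\ge1$, then $\|\Lambda\nabla h(z)\|\ge C_3R\sigma/\sqrt2$, while the bilinear term contributes $\mathcal O(\|y\|)$ with a constant independent of $C_3$. For large $C_3$ this contradicts (B.1). Hence $\|z\|<1$ and $\|\Lambda\nabla h(z)-y\|\le\sigma/4$. It follows that $\phi_{w_k}(z)=1$.

*The chain.* Now (B.3) applies to the chain $(k,w_k)$ with $\beta=b_{k+1,0}$. It gives $a_{k,w_k,d}=1$, so $g_{k+1,0}=1$. Every link of ladder $k+1$ then has $r_{k+1,i}<1$. By maximality, $k=K$, which proves the claim.

**Counting queries.** In the ideal run, only ladder $1$ is open initially. At *stage* $k$, the keys $w_1,\dots,w_{k-1}$ and the ladders $1,\dots,k$ are open. A gradient query addresses the at most one chain whose weight $\beta_l\phi_w$ is locally nonzero. We open $w_k$ and ladder $k+1$ at the first of these events.

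1. A value query has $\zeta_k=1$.
2. A Jacobian query has $\zeta_k=1$ and $0\le r_{k,I}-\vartheta_k\le1/W$.
3. The chain $(k,w_k)$ becomes fully open, or at least half of the chains $(k,w)$ are fully open.

At stage $k$, the ideal oracle has $B_l=0$ for $l>k$, and the factor $\Theta$ in $B_k$ equals $1$. It also has $g_{k+1,0}=0$ before event 3. Its answers therefore use only items that are open after the query, so Section B.1 applies.

Before the stage ends, the history tells us about a sample's pair $(\zeta_k,\vartheta_k)$ only that it avoids a subset of $\{1\}\times[1,2]$. This has probability at least $1-\pi\ge1/2$. So a query causes event 1 with conditional probability at most $2\pi$, and event 2 with conditional probability at most $C\pi/W$.

By (B.4), the expected number of fully open chains is at most $\pi_0N_f/d$. While $w_k$ is closed, it is conditionally uniform on the labels $w$ whose chain $(k,w)$ is not fully open. A newly completed chain of that stage thus has label $w_k$ with probability at most $2/R^m$. The second alternative in event 3 requires $R^m/2$ completed chains. Hence event 3 opens at most $4\pi_0N_f/(dR^m)$ keys in expectation.

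Except on an event of probability $0.01$, success requires that all $K$ keys be opened. By Markov's inequality, the success probability averaged over instances is at most
$$0.01+\frac CK\Big(\frac{\pi_0N_f}{dR^m}+\frac{\pi N_J}W+\pi N_c\Big).$$
Substituting the parameters, this is at most
$$0.01+C\Big(\epsilon^{q+2+(m-1)r-\mu}N_f+\epsilon^{q+1+(q-1)\mu-qr}N_J+\epsilon^{q+1-\mu-qr}N_c\Big).$$
If $N_f,N_J\le\epsilon^{-(q+2+\eta')}$ and $N_c<\epsilon^{-(q+\gamma-\eta)}$, all three terms in parentheses tend to zero. The algorithm then succeeds with probability below $2/3$ on some instance. $\square$
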